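# PATIENT EXPERIMENTATION IN MULTI-PERSON BANDIT GAMES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated games in which each player sees only his own noisy payoffs, believes that he faces a stationary multi-arm bandit, and uses an exactly optimal Bayesian strategy. Priors are normal, shocks are normal and independent, and discount factors tend to one with the logarithms of the horizons in fixed ratios. In this limit the players test joint deviations, although none knows that the others exist.

In any finite game, a profile cannot be learned at the one-person speed if some coalition, whose actions secure their payoffs there, can jointly guarantee more. In two-action games with positive externalities and no payoff ties, universal defection is learned at that speed if and only if it is a strong equilibrium. If, in addition, the payoff to defection is constant, play settles forever at the Pareto-best pure equilibrium with probability tending to one. In every two-person prisoners' dilemma, at every positive noise level, both players eventually cooperate forever with probability tending to one.

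## 1. Introduction

In a subjective game, as defined by Kalai and Lehrer (1993), each player treats a repeated interaction as a one-person decision problem. At a subjective equilibrium his forecasts are correct along the path of play, but he may be wrong about actions he no longer uses. Kalai and Lehrer reserved two questions for a sequel: when such equilibria are objective, and how the discount factor affects experimentation.

It is natural to expect patience to close the gap. A lone bandit player can settle on the wrong arm (Rothschild (1974)), but a patient one rarely does. In large populations with random matching, patient steady-state learning leads to Nash equilibrium under the conditions of Fudenberg and Levine (1993) and Fudenberg and He (2026).

This paper studies fixed partners in the multi-person bandit game, one of Kalai and Lehrer's main applications. Each player has independent normal priors over the mean payoffs of his actions. His payoffs carry normal shocks, independent of those of the others. Let $L$ be of the order of the logarithm of the players' horizons. Against a stationary environment with a unique best action, a player makes $O(L)$ mistakes with probability tending to one. We obtain three results as $L\to\infty$.

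1. *Coalitions matter in all finite games* (Theorem 4.1). Suppose that at a profile $b$ each member of a coalition uses an action that secures his payoff at $b$, and that the coalition can jointly guarantee each member more. Then the probability of reaching $b$ with $O(L)$ exceptions vanishes, even if $b$ consists of dominant actions. For two-action games with positive externalities and no ties this gives an exact criterion, Aumann's strong equilibrium.

2. *Patience selects the best equilibrium of an adoption game* (Theorem 5.1). Any number of players choose between a safe action and a risky one whose payoff rises with the set of adopters. Barring ties, play settles forever at the largest equilibrium with probability tending to one, however risky that equilibrium is.

3. *Patience produces permanent cooperation in the prisoners' dilemma* (Theorem 6.1). With probability tending to one, both players abandon their strictly dominant actions forever. No symmetry of payoffs, priors or noise levels is needed.

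The closest earlier work concerns pricing algorithms. Hansen, Misra and Pai (2021) found that upper-confidence-bound algorithms can collude through correlated experiments, while in their simulations noisy payoffs restore competition. Douglas, Provost and Sundararajan (2026) prove collusion for symmetric deterministic bandit algorithms with noiseless payoffs. Banchio and Mantegazza (2022) describe a related coupling of Q-learners. The idea that simultaneous experiments can sustain cooperation comes from this literature. Here the strategies are Bayes-optimal, the independent noise may be arbitrarily large, and the first two results allow any number of players.

Cooperation among players with postulated aspiration levels was studied by Pazgal (1997) and by Karandikar, Mookherjee, Ray and Vega-Redondo (1998). In our model an aspiration level arises from optimization: it is essentially Weber's (1992) prevailing charge. The facts we need about the Gittins index are known in substance; see Chang and Lai (1987), Yao (2006) and Russo (2021).

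The results have limits. They say nothing about a particular discount factor. Theorem 4.1 restricts the speed of learning and does not identify the final outcome of a general game. Finally, normal priors do not satisfy Kalai and Lehrer's absolute continuity condition, so convergence is proved directly.

## 2. Examples and Intuition

**Example 2.1 (A Lone Player).** After $n$ pulls, a patient player values an arm at its average payoff plus a bonus of order $\sqrt{L/n}$. He pulls the arm with the highest value. The bonus of his favorite arm keeps shrinking, so from time to time he retries an inferior one. For any large fixed $K$, these retrials occupy a small but positive fraction of the dates between $KL$ and $4KL$.

**Example 2.2 (A Joint Venture).** Each of ten firms may join a venture or stay out and earn 0. Joining pays 1 if all join, and $-100$ otherwise. The firms may soon be staying out almost always. Yet each keeps retrying, and the number of dates on which all ten could retry together grows with $L$. Each such coincidence has a fixed chance of lasting forever.

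**Example 2.3 (A Two-Price Duopoly).** Let $C$ be a high price and $D$ a low one.

| | C | D |
|---|---|---|
| **C** | 3, 3 | 0, 5 |
| **D** | 5, 0 | 1, 1 |

The same reasoning prevents quick convergence to $(D,D)$. But cooperation can now break down. If a player's value for $D$ is frozen at $3+\varepsilon$, he retries it after about $L/\varepsilon^2$ dates and finds that it pays 5. After so long a history, experiments are rare and seldom coincide. The main work in Section 6 is to show that breakdowns are unlikely to come too late for cooperation to restart.

## 3. A Single Patient Decision Maker

### 3.1 The Index

A player has finitely many arms. A pull at date $t$ pays $u^t+\xi^t$. The mean $u^t$ lies in a fixed bounded interval and is determined by the past, including the past of other players. The shock $\xi^t$ is normal with mean zero and known variance, and is independent of the past. We choose the player's unit of payoff so that this variance is one.

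The player believes that the arms have constant, independent, normally distributed means. An arm with prior precision $n_0>0$ has precision $n=n_0+k$ after $k$ pulls. His discount factor is $\lambda=1-e^{-gL}$, with $g>0$ fixed.

By the index theorem (Gittins and Jones (1974)), it is optimal always to pull an arm of largest index. The index $I$ is the largest $m$ such that
$$\sup_{\tau\ge1}E\sum_{k=0}^{\tau-1}\lambda^k(\mu_k-m)\ge0,$$
where $\mu_k$ is the arm's posterior mean after $k$ further pulls and $\tau$ is a stopping time. Ties are broken in a fixed order. By translation invariance, $I$ equals the posterior mean plus a bonus $\nu(n)\ge0$.

**Lemma 3.1:**

(a) $\nu(n)$ decreases to zero, and $0\le(n+1)\nu(n+1)-n\nu(n)\le\nu(n)/2$.

(b) As $L\to\infty$, $\nu(n)=(1+o(1))\sqrt{2gL/n}$, uniformly for $n_0\le n\le2L^{10}$.

**Proof:** (a) The process $n\mu_k$ has independent normal increments with variances $n^2/((n+k-1)(n+k))$, which increase in $n$. Adding independent mean-zero increments cannot lower the value of the stopping problem. Hence $n\nu(n)$ is nondecreasing. Next, $\sqrt n\,\nu(n)$ is the bonus of an arm with prior variance 1 and noise variance $n$. Noisier observations are less informative, so it is nonincreasing. These two facts give (a).

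(b) Let $Z$ be standard normal and $z=\sqrt n\,\nu(n)$. Revealing the true mean after one pull gives $z\le e^{gL}E(Z-z)^+\le e^{gL-z^2/2}$, which yields the upper bound.

For the lower bound, face the standardized charge $z=(1-\delta)\sqrt{2gL}$, with $0<\delta<1$ fixed. Pull $k=\lceil L^{11}\rceil$ times, and continue forever if the posterior mean exceeds the charge. With $s^2=k/(n+k)\to1$, this earns at least $-kz+\lambda^ke^{gL}\Pr(sZ>z+1)$, which is positive for large $L$. //

### 3.2 Margins

Quantities at date $t$ are evaluated before the pull. The letters $c$ and $\Gamma$ denote small and large positive constants, which may change from line to line. They depend only on the fixed data and on any subscripts. Throughout, $L$ is large, and "w.h.p." means with objective probability tending to one.

The *margin* of an arm over a level $m$ is $v(m)=n(I-m)$. By Lemma 3.1, a pull changes it by
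$$u-m+\xi+\Delta,\qquad 0\le\Delta\le\nu(n)/2.\tag{3.1}$$

List the shocks received on an arm in order, extending the list by independent normals if it is finite. The list is i.i.d. Let $G$ be the event that, for every player and arm, and for all $s\ge0$ and $k\ge1$,
$$|\xi_{s+1}+\dots+\xi_{s+k}|\le10\sqrt{k\log(L+s+k)}.$$
A union bound shows that $G$ holds w.h.p.

**Lemma 3.2:** The following hold on $G$, for bounded levels $m$ and arms pulled at most $L^{10}$ times.

(a) $v(m)=\sum(u-m)+(1+o(1))\,n\nu(n)$, the sum being over the arm's past pulls.

(b) Between dates $\Gamma L$ and $L^{10}$, all precisions exceed $cL$, all indices are bounded, and a pull changes an index by at most $\Gamma(1+|\xi|)/n$.

(c) If all pulls of arm $b$ have mean at least $P$, then $I_b\ge P+0.9\,\nu(n_b)$. With no limit on the number of pulls, $I_b\ge P-o(1)$.

(d) If some arm has had index at least $m$ at every date so far, then every other arm has $v(m)\ge-\log L$. The limit on pulls applies only to the latter arm.

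**Proof:** The prior and the shocks contribute $O(\sqrt{n\log L})$ to the margin, whereas $n\nu(n)$ has order $\sqrt{nL}$. This gives (a) and the first part of (c). After $L^{10}$ pulls the average shock is uniformly $o(1)$, which gives the second part.

By date $\Gamma L$ some arm has been chosen when its precision exceeded $L$. All indices were then bounded, so all precisions exceeded $cL$. Now (a) and (3.1) give (b).

In (d), an arm's margin was nonnegative before its last pull, and that pull's shock was $O(\sqrt{\log L})$. An untried arm has a positive margin. //

Between dates $\Gamma L$ and $L^{10}$, parts (c) and (d) give, for every arm $a\ne b$,
$$I_a\ge P+0.9\,\nu(n_b)-(\log L)/n_a.\tag{3.2}$$

Fix a small $\gamma>0$. A player's shocks are *calm from $t$* if, for every arm and every $k$, the shocks on that arm at dates $t,\dots,t+k-1$ have a sum of absolute value at most $\beta+\gamma k$. By the exponential martingale inequality, each one-sided bound fails with conditional probability at most $e^{-2\gamma\beta}$. We choose $\beta=\beta(\gamma)$ so that all players' shocks are calm with conditional probability at least $1/2$.

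On $G$, for $t\le L^{10}$, these bounds hold automatically once $k\ge\log^2L$. Calmness therefore needs to be checked only on the first $\lceil\log^2L\rceil$ dates.

### 3.3 Three Tools

The first tool limits the use of an arm whose precision is relatively small.

**Lemma 3.3:** Let the arms be $C$ and $D$, with all pulls of $D$ having mean at least $P$. Suppose that $G$ holds and that shocks are calm from a date $t\in[\Gamma L,L^{10}]$. At $t$, let $m=I_D\ge P+\eta$ and $v_C(m)\ge-h$, where $\eta>0$ and $h\ge0$. Suppose that in the next $k$ dates each pull of $D$ has mean $P$ and is made when $n_D/n_C\le q$. Then the numbers $k_C,k_D$ of pulls in these dates satisfy
$$k_D\le1+\Gamma_\eta\,[\,\beta+\gamma k+q(h+k_C+\beta+\gamma k)\,].$$

**Proof:** By Lemma 3.2(c), $\nu(n_D)/2\le\frac59(m-P)$ from $t$ on. Thus (3.1) gives
$$v_D(m)\le-\tfrac49\eta k_D+\beta+\gamma k,\qquad v_C(m)\ge-h-\Gamma k_C-\beta-\gamma k.$$
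When $D$ is chosen, $v_D(m)\ge(n_D/n_C)v_C(m)$. Apply this at the last pull of $D$. //

The second tool shows that a neglected arm is usually close to being retried. A set of dates is *predictable* if membership of $t$ is determined by the shocks before $t$. Put $\psi(\alpha)=e^{-\alpha}+E[|Z|;|Z|>\alpha]$, which tends to zero as $\alpha\to\infty$.

**Lemma 3.4:** Fix arms $a,b$ and let $w_t=n_b(I_b-I_a)$. Let $W$ be an interval of dates and $X$ a predictable set. Suppose that on an event $H$ the following hold in $W$.

(i) If $a$ is pulled at $t$, then $w_{t+1}\le r(1+|\xi^t|)$.

(ii) Otherwise $w_{t+1}\le w_t+\xi^t-\kappa+(\Gamma+|\xi^t|)1_{t\in X}$, where $\kappa>0$.

(iii) There are at most $N_a$ pulls of $a$ and at most $N_X$ dates of $X$.

Call $t\in W$ *far* if $a$ was pulled earlier in $W$ and $w_t>(1+\alpha)r+\alpha/\kappa+\kappa$. Then
$$E[\#\text{far};H]\le(\Gamma/\kappa)\,(N_X+rN_a\psi(\alpha))+\psi(\alpha)|W|.$$

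**Proof:** Put $e_t=r|\xi^t|1_{|\xi^t|>\alpha}$ when $a$ is pulled, and $e_t=(\Gamma+|\xi^t|)1_{t\in X}$ otherwise. If $s$ is the last pull of $a$ before $t$, then
$$w_t\le(1+\alpha)r+\frac\kappa2+\sum_{l=s}^{t-1}\Big(e_l-\frac\kappa2\Big)+\sum_{l=s+1}^{t-1}\Big(\xi^l-\frac\kappa2\Big).$$
At a far date, either the first sum is positive or the second exceeds $\alpha/\kappa$. For fixed $t$, the latter occurs for some $s$ with probability at most $e^{-\alpha}$.

Cover the dates of the first kind by disjoint intervals $(s,t]$, working backwards. This bounds their number by $(2/\kappa)\sum_We_l$. Now take expectations, summing over only the first $N_a$ pulls of $a$ and the first $N_X$ dates of $X$. //

The third tool turns many opportunities into many successes.

**Lemma 3.5:** Attach to each date $t$ of a predictable set a *trial*: an event determined by the shocks before $t+d$, with conditional probability at least $p$ at $t$. Suppose that $pQ/d\to\infty$. Then w.h.p. either the set has fewer than $Q$ dates, or at least $pQ/(2d)$ trials succeed at dates at least $d$ apart.

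**Proof:** Choose dates greedily, at least $d$ apart. If the set has $Q$ dates, at least $Q/d$ are chosen. Compare the successes with independent Bernoulli($p$) variables. //

The probability bounds for our trials will hold at every history in the predictable set. The event $G$ is used only to deduce the consequences of a success. Calmness in a trial always means its finite version.

## 4. Multi-Person Bandit Games

There are finitely many players, each with finitely many actions. At profile $a$, player $i$ receives $u_i(a)+\xi_i^t$ and observes nothing else. Shocks are independent across players and dates. Each player behaves as in Section 3, with his own priors and discount factor $1-e^{-g_iL}$. Everything except $L$ is fixed.

**Remark 4.1:** Suppose that play is eventually constant. Each posterior for the action in use then concentrates on the true mean, which is at least every frozen index. The limiting beliefs make constant play optimal and forecast its payoffs correctly. The limit is therefore a subjective equilibrium.

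**Definition 4.1:** Fix a profile $b$ and write $P_i=u_i(b)$.

- Player $i$ is *secure* at $b$ if $u_i(b_i,a_{-i})\ge P_i$ for all $a_{-i}$.
- A nonempty coalition $J$ *blocks* $b$ if it has actions $a^*_J$ with $R_j:=\min_{a_{-J}}u_j(a_J^*,a_{-J})>P_j$ for all $j\in J$.
- A distribution $\pi$ on the profiles other than $b$ is *self-sustaining* if $\sum_{a_{-i}}\pi(a)(u_i(a)-P_i)\ge0$ for every $i$ and every $a_i\ne b_i$.

Blocking is the pure-action form of Aumann's (1961) $\alpha$-effectiveness. All players are secure at zero contributions to a public good. They are also secure at the lowest prices of an oligopoly with substitute products and prices above cost.

**Theorem 4.1:**

(a) Suppose that $b$ is blocked by a coalition whose members are secure at $b$. Then for every $M$, w.h.p. play differs from $b$ at more than $ML$ of the first $L^2$ dates.

(b) Suppose that all players are secure at $b$ and that no distribution is self-sustaining. Then for some $M$, w.h.p. play differs from $b$ at no more than $ML$ dates of the infinite game.

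**Proof of (a):** Let $H$ be the event that $G$ holds and there are at most $ML$ exceptions. Take $K$ large relative to $M$, and put $V=\lceil KL\rceil$ and $W=[V,4V]$. Call $a_j^*$ the *target* of member $j$.

*Step 1: the targets are usually close.* Fix a member with target $a\ne b_j$, and abbreviate $b_j$ to $b$. When he pulls $a$, we have $w_t\le0$. So Lemma 3.2(b) gives condition (i) of Lemma 3.4 with $r=\Gamma K$. By (3.2),
$$I_a-P_j-\nu(n_b)/2\ge\kappa:=c/\sqrt K$$
throughout $W$. This gives (ii), with $X$ the set of exceptions. In (iii) take $N_a=N_X=ML$.

The target is pulled in $[V,3V)$. Indeed, $I_a\ge P_j+0.9\,\nu(V)-o(1)$ at date $V$. At a non-exceptional date in $[2V,3V)$, Lemma 3.2(a) gives
$$I_a\le I_b\le P_j+\Gamma M/K+(1+o(1))\,\nu(2V-ML),$$
which is smaller when $K$ is large.

Now apply Lemma 3.4 and Markov's inequality. Outside a part of $H$ of probability at most $\Gamma M/\sqrt K+\Gamma_K\psi(\alpha)$, there are at least $V/2$ *ripe* dates in $[3V,4V]$. These are dates at which $b$ is played and $w_t\le\Gamma_{K,\alpha}$ for every member. For a member whose target is $b_j$, set $w_t=0$.

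*Step 2: a ripe date can start a permanent deviation.* Let $m_j$ be the index of $j$'s target at a ripe date, and let $\eta=\min_j(R_j-P_j)/2$. The bound on $I_b$ above also holds at ripe dates, so $m_j\le R_j-\eta$ for large $K$. Every arm's margin over $m_j$ is at most $w_t$, since $b_j$ has the largest index and the largest precision.

Let $d$ be the largest number of actions of a player, and let $\Lambda$ be a large constant. Consider the following trial. At each of the next $d$ dates, a member's shock exceeds $\Lambda$ if he pulls his target and is below $-\Lambda$ otherwise. Afterwards shocks are calm, with $\gamma<\eta$. The probability of this trial is bounded away from zero.

On success, one pull takes any other arm below $m_j$. Each member therefore reaches his target within $d$ dates and stays there. His other indices are then at most $m_j$, and the target's margin over $m_j$ exceeds $\beta$. While all members use their targets, (3.1) adds at least $\eta+\xi$ to this margin at each date. It stays positive, so $a_J^*$ is played forever.

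Since $a_J^*\ne b_J$, success is impossible on $H$. Lemma 3.5 now gives
$$\limsup_{L\to\infty}\Pr(H)\le\Gamma M/\sqrt K+\Gamma_K\psi(\alpha).$$
Let $\alpha\to\infty$ and then $K\to\infty$. //

**Proof of (b):** By compactness there is $\eta>0$ such that, for every $\pi$, one of the sums in Definition 4.1 is at most $-\eta$. Apply this to the empirical distribution of the first $k\le L^{10}$ exceptions, obtaining a player $i$ and an arm $a_i\ne b_i$.

On $G$ the index of $b_i$ always exceeds $m=P_i-\eta/2$. Parts (a) and (d) of Lemma 3.2, applied to $a_i$, give
$$-\log L\le-\eta k/2+\Gamma\sqrt{Lk}.$$
Thus $k$ never exceeds $\Gamma L$. //

Now let each player have two actions, $C$ and $D$, and identify a profile with its set $S$ of $C$-players. The game has *positive externalities* if no player's payoff falls when another switches to $C$. It has *no ties* if $u_i(S)\ne u_i(\emptyset)$ whenever $i\in S$. A profile is a *strong equilibrium* (Aumann (1959)) if no coalition has a pure deviation that strictly benefits all its members.

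**Corollary 4.1:** Assume positive externalities and no ties. If universal $D$ is a strong equilibrium, then for some $M$, w.h.p. it is played at all but $ML$ dates. Otherwise, for every $M$, this event has vanishing probability.

**Proof:** All players are secure at universal $D$. If a coalition has a profitable deviation, then by monotonicity its members who switch to $C$ form a blocking coalition. So (a) applies.

If there is no such deviation, take any $\pi$ and let $S$ be the set of players who use $C$ with positive probability. Some $i\in S$ has $u_i(S)<P_i$. He then loses at every profile in the support at which he uses $C$. So (b) applies. //

## 5. Coincidence of Subjective and Objective Equilibria

An *adoption game* is a two-action game with positive externalities and no ties, in which $D$ gives player $i$ the same mean $P_i$ whatever the others do. The players need not know this mean.

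Let $S_0$ contain all players, and put $S_{k+1}=\{i\in S_k:u_i(S_k)>P_i\}$. These sets decrease to a Nash equilibrium $S^*$. By monotonicity, $S^*$ contains every pure equilibrium and is weakly preferred to it by all players.

**Theorem 5.1:** In an adoption game, w.h.p. the profile $S^*$ is played at all but finitely many dates.

**Proof:** Work on $G$. Suppose that eventually only members of $S_k$ use $C$, and let $i\in S_k\setminus S_{k+1}$. If he used $C$ infinitely often, its index would have upper limit at most $u_i(S_k)<P_i$. But his index for $D$ is always at least $P_i-o(1)$. By induction, all players outside $S^*$ eventually stop using $C$.

Assume $S^*\ne\emptyset$. For its members put $R_i=u_i(S^*)$, and let $\eta=\min(R_i-P_i)/2$. Take $V=\lceil KL\rceil$ and $W=[V,4V]$. As in Step 1 above, Lemma 3.4 applies with $a=C$ and $b=D$, now with $X=\emptyset$ and $N_a=|W|$.

Each member pulls $C$ in $[V,3V)$. Otherwise $n_D$ would asymptotically at least triple, and (3.2) would put $I_D$ below $I_C$. Hence, except with probability $\Gamma_K\psi(\alpha)+o(1)$, at least $V/2$ dates $t\in[3V,4V]$ have $w_t\le\Gamma_{K,\alpha}$ for all members.

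At such a date use the following trial, whose probability is bounded away from zero.

- At $t$, members on $D$ receive shocks below $-\Lambda$ and members on $C$ receive shocks above $\Lambda$.
- At $t+1$, when all members are on $C$, all receive shocks above $\Lambda$.
- Shocks are calm from $t+2$.

Put $m_i=\min(I_D,R_i-\eta)$, evaluated at $t+2$. We claim that on success every $v_C(m_i)$ stays positive forever.

While they do, a member with $m_i=I_D$ never pulls $D$. Any other member pulls $D$ only when $I_D>P_i+\eta$. This requires $n_D\le\Gamma L$, and hence $n_D/n_C\le\Gamma/K$. By Lemma 3.3, some member pulls $D$ in at most $\Gamma(1+\beta)+\Gamma(\gamma+1/K)k$ of the next $k$ dates. At all other dates, member $i$ has mean payoff at least $m_i+\eta$. Therefore
$$v_C(m_i)\ge\Lambda-\Gamma(1+\beta)+\big(\eta-\Gamma(\gamma+1/K)\big)k.$$
This is positive when $\gamma$ is small and $K$ and $\Lambda$ are large, which proves the claim.

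Since members pull $D$ only while $n_D\le\Gamma L$, they do so finitely often. Apply Lemma 3.5 and let $\alpha\to\infty$. //

## 6. Permanent Cooperation in the Prisoners' Dilemma

There are now two players, $i$ and $j$. Player $i$ has mean payoff $R_i$ at $(C,C)$, $P_i$ at $(D,D)$, $T_i$ when he alone defects, and $S_i$ when he alone cooperates. We assume only that $T_i>R_i>P_i>S_i$.

**Theorem 6.1:** W.h.p., $(C,C)$ is played at all but finitely many dates.

### 6.1 Aspirations

Player $i$'s *aspiration* is $m_i=\min(I_C,I_D)$. It is the index of his idle arm, so it never rises. It falls only when the active index drops below it, which causes a switch.

Let $x$ and $z$ count past plays of $(C,C)$ and $(D,D)$. Let $y_i$ count the dates at which $i$ alone cooperated. We omit player subscripts when possible. On $G$, up to date $L^{10}$, Lemma 3.2(a) reads
$$v_C(m)=(R-m)x+(S-m)y_i+(1+o(1))\,n_C\nu(n_C),\tag{6.1}$$
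$$v_D(m)=(P-m)z+(T-m)y_j+(1+o(1))\,n_D\nu(n_D).\tag{6.2}$$
Since $v_C(P)\ge-\log L$, we have
$$y_i\le\Gamma(x+L).\tag{6.3}$$

Put $\eta=\min_i(R_i-P_i)/2$. By (6.2) and (6.3), there is a constant $K_0$ such that, at such dates, $t\ge K_0(x+L)$ implies $I_D\le R-\eta$ for both players. Let $\tau$ be the first date with $t\ge K_0(x+L)$, possibly infinite. We treat $\tau>L^{2.1}$ and $\tau\le L^{2.1}$ separately.

We use two facts about standard normal shocks. The first $d$ partial sums are all positive with probability $\binom{2d}{d}4^{-d}\ge1/(2\sqrt d)$ (Sparre Andersen's theorem; see Feller (1971), Chapter XII). Also, Hölder's inequality applied to the normal likelihood ratio gives, for any fixed vector $h$ and measurable set $E$,
$$\Pr(\xi+h\in E)\ge\Pr(\xi\in E)^{1.1}e^{-6\|h\|^2}.\tag{6.4}$$

**Lemma 6.1:** Let $L^{-0.6}\le\varepsilon\le\eta$ and $d=\lceil\varepsilon^{-2}\log^2L\rceil$. W.h.p., either cooperation becomes permanent, or fewer than $d^2\log L$ dates up to $L^{10}$ have profile $(C,C)$ and $m_i\le R_i-\varepsilon$ for both players.

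**Proof:** At such a date, let the trial be that both players' next $d$ partial sums of shocks are positive. Its probability is at least $1/(4d)$. After $k$ more dates of cooperation, $v_C(m_i)$ is at least $\varepsilon k$ plus the sum of the shocks. This is positive for $k\le d$ on success, and for $k>d$ on $G$. Apply Lemma 3.5. //

The next lemma shows that an aspiration is unlikely to lie very near the critical level $R_i$.

**Lemma 6.2:** For a deterministic date $t\ge L$,
$$\Pr(G,\ |m_i(t)-R_i|\le\varepsilon)\le\Gamma\varepsilon\sqrt t.$$

**Proof:** On $G$, player $i$ uses both arms within a constant number $d_0$ of dates, because initially the bonuses dominate. Fix a sequence of $d_0$ actions containing both arms, and force him to begin with it. There are finitely many such sequences, so it suffices to prove the bound for this modified process.

Let $e$ be the vector, indexed by dates before $t$, equal to $1+n_0$ at the first pull of each arm and to 1 elsewhere. Adding $he$ to his shocks raises both his indices by exactly $h$ at dates $d_0+1,\dots,t$. It therefore changes no action of either player, and it raises $m_i(t)$ by $h$.

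Condition on the opponent's shocks and on the component of his own shocks orthogonal to $e$. Then $m_i(t)$ is normal with standard deviation $1/\|e\|\ge c/\sqrt t$. //

### 6.2 When Defection Does Not Take Over

**Proposition 6.1:** The probability that $\tau>L^{2.1}$ and cooperation never becomes permanent tends to zero.

**Proof:** Put $\varepsilon=L^{-0.51}$, and let $t_1,t_2,t_3$ be the integer parts of $L^{1.01},L^{2.03},L^{2.04}$. Work on $G\cap\{\tau>L^{2.1}\}$. For $t_1\le t\le L^{2.1}$, the definition of $\tau$ and (6.1) give, for both players,
$$x\ge t/(2K_0),\qquad n_D/n_C\le3K_0,\qquad m_i\le R_i+\Gamma\sqrt{L/t}.\tag{6.5}$$

Suppose that $m_i\le R_i-\varepsilon$ for both players at $t_3$. At least $cL^{2.1}$ plays of $(C,C)$ follow, and Lemma 6.1 finishes the proof. It therefore suffices to show, for each $i$, that the remaining event $H=\{m_i(t_3)>R_i-\varepsilon\}$ has vanishing probability.

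On $H$, the aspiration exceeds $R_i-\varepsilon$ throughout $[t_1,t_3]$. There (6.1) gives
$$y_i+L\le\Gamma L^{-0.005}x.\tag{6.6}$$
By Lemma 6.2 we may assume $m_i(t_1)>R_i+\varepsilon$. By (6.5), $m_i(t_2)<R_i+\varepsilon/2$. Each switch lowers $m_i$ by at most $\Gamma\sqrt{\log L}/L$. So $i$ completes at least $L^{0.48}$ spells of $D$ between $t_1$ and $t_2$.

We show that $i$ can seldom cooperate alone, and then that so many spells force him to do so often.

*Step 1: up to vanishing probability, on $H$ player $i$ cooperates alone at no more than $L^{0.1}$ dates of $[t_1,2t_2]$.*

At such a date $t$, let the trial be that $j$'s shock exceeds a large constant $\Lambda$, that $j$'s shocks are calm from $t+1$, and that $i$'s are calm from $t$. We claim that success keeps $j$ on $D$ until $t_3$. This would freeze $x$, contradicting (6.5). Lemma 3.5 then proves the step.

Suppose $j$ has stayed on $D$ for $k$ dates, in which $i$ made $k_C$ and $k_D$ pulls. Apply Lemma 3.3 with $h=0$ and $q=3K_0$. For small $\gamma$ it gives
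$$k_C\ge ck-\Gamma(1+\beta),\tag{6.7}$$
with $c$ independent of $\gamma$. By (6.6), $k=o(x)$. Fix a small constant $\theta$ and distinguish two cases at date $t$.

- If $z\ge\theta x$, then (6.2) and (6.6) give $m_j\le P_j+o(1)$. Apart from shocks, $j$'s margin $v_D(m_j)$ gains at least a positive constant when $i$ cooperates, and loses $o(1)$ otherwise. By (6.7) it stays positive if $\gamma$ is small and $\Lambda$ is large.

- If $z<\theta x$, apply (6.2) to player $i$ with $m=I_D\le R_i+o(1)$. This gives $y_j\le\Gamma z$. Hence $q=\Gamma\theta$ is valid in Lemma 3.3, and $k_D\le\Gamma(\theta+\gamma)k+\Gamma(1+\beta)$. Apart from shocks, $j$'s margin gains at least $(T_j-R_j)/2$ when $i$ cooperates, and loses at most $\Gamma$ otherwise. It again stays positive for small $\theta,\gamma$ and large $\Lambda$.

*Step 2: many of $i$'s spells contain a $(D,D)$ date at which $j$ has a low aspiration.*

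Call $j$ *resigned* if $m_j\le P_j+\delta$, where $\delta>0$ will be fixed in Step 3. By Step 1, at least $L^{0.48}/2$ of $i$'s spells begin just after a play of $(C,C)$. At the start of each such spell, use the trial of Step 1 with the roles reversed, and with constants depending on $\delta$. By Lemma 3.5 we may assume that at least $L^{0.47}$ completed spells have successful trials.

Suppose that in one of them $j$ never pulls $D$ while resigned. At each of his pulls of $D$ we then have $I_D>P_j+\delta$. By (6.2) and (6.6), his ratio $n_D/n_C$ is at most $\Gamma_\delta L^{-0.005}$ at those pulls. He pulled $C$ just before the spell. So, if he pulls $D$ at all, Lemma 3.3 applies with $h=\log L$. In either case he defects in at most
$$\Gamma_\delta(1+\beta+\gamma k)+o(1)k$$
of the spell's first $k$ dates.

At every other date, $i$'s margin $v_D(m_i)$ gains at least $(T_i-R_i)/2$, apart from shocks. For small $\gamma$ and large $\Lambda$ the margin stays positive. The spell then cannot end, a contradiction.

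*Step 3: these spells often give $i$ a chance to cooperate alone.*

Take the last $(D,D)$ date of such a spell. Player $j$ is resigned at that date. At the spell's later dates, $i$'s margin has drift at least $(T_i-R_i)/2$, yet it ends nonpositive. On $G$ it was therefore at most $\Gamma_0\log L$ at the chosen date, with $\Gamma_0$ independent of $\delta$.

Thus there are at least $L^{0.47}$ dates in $[t_1,t_2]$ with profile $(D,D)$, with $j$ resigned, and with $i$'s margin $v_D(m_i)$ at most $\Gamma_0\log L$. These conditions define a predictable set.

While $(D,D)$ continues from such a date, Lemma 3.2(c) shows that $i$'s margin has drift at most $-(R_i-P_i)/3$. Player $j$'s margin has drift at least $-\delta$. Put
$$d=\lceil3(\Gamma_0\log L+1)/(R_i-P_i)\rceil.$$
Let the trial be that $i$'s next $d$ shocks have a nonpositive sum, and that $j$'s $k$th partial sum exceeds $\delta k$ for all $k\le d$. By (6.4), its probability exceeds $L^{-0.1}$ if $\delta$ is small. On success, $i$ switches within $d$ dates while $j$ still defects.

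By Lemma 3.5, up to vanishing probability $i$ cooperates alone at least $L^{0.3}$ times in $[t_1,2t_2]$. This contradicts Step 1. //

### 6.3 When Defection Takes Over

**Proposition 6.2:** The probability that $\tau\le L^{2.1}$ and cooperation never becomes permanent tends to zero.

**Proof:** From $\tau$ on, $m_i\le R_i-\eta$ for both players. Let $H$ be the event that $G$ holds, that $\tau\le L^{2.1}$, and that $(C,C)$ is played at most $L^{0.1}$ times in $[\tau,L^{10}]$. By Lemma 6.1 it suffices to prove that $\Pr(H)\to0$.

Put $N=\tau$. On $H$, (6.3) shows that at most $\Gamma N$ dates up to $L^{10}$ differ from $(D,D)$. Theorem 4.1(a) therefore disposes of the case $N\le ML$, for any fixed $M$. Take $M$ large, condition on the history before $\tau$, and set
$$\rho=\sqrt{N/L}\in[\sqrt M,L^{0.55}],\qquad V=\lceil N\rho\rceil.$$
All estimates below are uniform in this history. Every interval of length $V/2$ before date $L^{10}$ contains a play of $(D,D)$.

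*Step 1: both players are still experimenting at dates of order $V$.*

Some date in $[\tau,\Gamma N]$ has profile $(D,D)$. There $I_C\le R-\eta$, so (6.1) gives $(R-S)y_i\ge\eta n_C$. Also $n_C\ge c(x+L)\ge cN$, by the minimality of $\tau$. Hence $y_1$, $y_2$ and both precisions $n_C$ have order $N$ from then until $L^{10}$. By (6.2), for $t\le L^{10}$,
$$I_D(t)-P\ge c\min(1/\rho,\ N/t),$$
$$I_D(t)-P\le(\Gamma/\rho)\sqrt{V/t}\qquad\text{if }t\ge V/2.\tag{6.8}$$
For $V\le t\le L^{10}$, parts (c) and (d) of Lemma 3.2 now give
$$I_C(t)-P\ge\max\big(0.9\,\nu(n_D),\ cN/t\big)-\Gamma(\log L)/N.\tag{6.9}$$
The last term is $o(1/\rho)$.

So there is a constant $K$ such that $I_D(t)<I_C(V)$ for $KV\le t\le L^{10}$. Each player must therefore pull $C$ in $[V,(K+1)V)$. On $W=[V,(K+2)V]$, (6.9) also gives
$$I_C-P-\nu(n_D)/2\ge\kappa:=c/\rho.\tag{6.10}$$

Choose plays of $(D,D)$ within $V/2$ dates before and after $W$. At both, $|v_C(P)|\le\Gamma N/\rho$, by (6.8) and Lemma 3.2(d). Also $n_C\nu(n_C)\le\Gamma N/\rho$. Between these dates $x$ grows by at most $L^{0.1}$. Comparing the two instances of (6.1), we find that
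$$W\text{ contains at most }\Gamma N/\rho\text{ pulls of }C.\tag{6.11}$$

*Step 2: both margins are often of order $\rho$.*

Write $w=n_D(I_D-I_C)$. Apply Lemma 3.4 to each player with $a=C$, $b=D$ and $r=\Gamma\rho$. Let $X$ be the dates at which his opponent cooperates, and take $N_a=N_X=\Gamma N/\rho$. The expected number of far dates on $H$ is at most $\Gamma V(1/\rho+\psi(\alpha))$.

Consider the last $V$ dates of $W$. Except with probability $\Gamma(M^{-1/2}+\psi(\alpha))$, at most $V/4$ of them have $w>\Gamma(1+\alpha)\rho$ for either player.

For a lower bound, fix a player and a small constant $\delta$, and take $M\ge\delta^{-2}$. At a $(D,D)$ date of $W$ with $w\le\delta\rho$, let the trial be that his next $\lceil\delta^2\rho^2\rceil$ shocks sum to less than $-\delta\rho$. Its probability is at least $\Pr(Z<-1)$. By (6.10), success makes someone pull $C$ within that many dates.

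If there were $V/8$ such dates, Lemma 3.5 would w.h.p. give $cN/(\delta^2\rho)$ pulls of $C$ in $W$. For small $\delta$ this contradicts (6.11).

Apart from the stated exceptions, at least $V/4$ dates of $W$ therefore have profile $(D,D)$ and satisfy, for both players,
$$\delta\rho\le w\le\Gamma(1+\alpha)\rho,\qquad|I_C-P|+\nu(n_D)\le\Gamma/\rho.\tag{6.12}$$

*Step 3: the players often switch together.*

Start at a $(D,D)$ date satisfying (6.12). Until someone switches, the two margins are independent normal random walks. Their drifts are deterministic and have absolute value at most $\Gamma/\rho$ per date.

First ignore the drift, and fix an integer $k\in[\rho^2,2\rho^2]$. Let $\phi$ be the centered normal density with variance $k-1$. By reflection, Brownian motion started at $w$ stays positive until time $k-1$ and ends in $(0,1]$ with probability
$$\int_0^1\big(\phi(s-w)-\phi(s+w)\big)\,ds\ge c_\alpha\rho^{-2}.$$
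A next shock below $-1$ then makes the walk first turn negative at step $k$.

The vector of drifts has bounded norm. By (6.4), the actual walk first turns negative at step $k$ with probability at least $c_\alpha\rho^{-2.2}$. Use independence and sum over $k$. With probability at least $c_\alpha\rho^{-2.4}$, both players switch to $C$ at the same date, within $2\rho^2$ dates.

Lemma 3.5 thus yields, up to vanishing probability, at least
$$c_\alpha V\rho^{-4.4}\ge c_\alpha L\rho^{-1.4}\ge c_\alpha L^{0.23}$$
plays of $(C,C)$ in $[\tau,L^{10}]$. This is impossible on $H$. Hence $\limsup\Pr(H)\le\Gamma(M^{-1/2}+\psi(\alpha))$, and $M$ and $\alpha$ are arbitrarily large. //

Propositions 6.1 and 6.2 together prove Theorem 6.1.

**Remark 6.1 (No Threat Supports the Outcome):** On the events constructed above, each aspiration is frozen strictly below $R_i$. The margin of $C$ then grows linearly. Late in the play, either player could defect for an arbitrarily long time before the other reacted. Patience makes a lone player almost certain to find his best action. It makes two players almost certain to reach a subjective equilibrium at which both use a strictly dominated one.

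**Remark 6.2 (Larger Dilemmas):** For dilemmas with more players or more actions, Theorem 4.1 excludes learning a secure, blocked equilibrium with $O(L)$ exceptions. Whether such an equilibrium can be reached after a much longer time is not settled here.
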